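# Near-Optimal Pursuit on a Graph with Ground Sensors Using Polylogarithmic Extra Speed

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a pursuer that enters a directed acyclic road network after an evader and learns the evader's route only by flying to sensors at the nodes. Known optimal algorithms take time exponential in the number $N$ of routes, and the largest entrance delay that permits guaranteed capture is NP-hard to approximate. We ask how much extra speed allows an efficiently computed policy to match the best policy. We first show that if capture must be certain, a speed factor of $2^{\log^{1-\kappa}n}$ is not enough for any fixed $\kappa>0$ unless P = NP, even on $n$-node trees of depth two. We then show that a failure probability $\varepsilon$ removes this barrier. On any network, and at any delay at which capture can be guaranteed, we compute a randomized policy for one pursuer that is $(\log(nN)/\varepsilon)^{O(1)}$ times faster and succeeds with probability $1-\varepsilon$ on every route. The running time is polynomial in the input size, $N$ and $1/\varepsilon$. On trees of arbitrary degree, the algorithm comes within $\varepsilon$ of the optimal capture probability at every delay. Under a standard complexity assumption, a nearly logarithmic speed factor is necessary even for $\varepsilon=1/2$.

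## 1 Introduction

Pursuit-evasion on graphs has been studied under many assumptions about what the pursuer can observe [1]. In one family of models, motivated by aerial surveillance of roads, the pursuer sees nothing directly. Ground sensors store the time at which the evader passed, and the pursuer must fly to a sensor to read it. Each flight made to gather information takes the pursuer away from nodes where it might have intercepted the evader.

Earlier work in this setting treats Manhattan grids [2] and applies dynamic programming to general networks [3]. For a network with $n$ nodes and $N$ routes, the algorithm of [4] finds the largest entrance delay $D^*$ that permits guaranteed capture in time $O(2^Nn\log n)$. Sundaram, Kalyanam and Casbeer [5] proved that $D^*$ is NP-hard to approximate within any constant factor, even on trees. They also optimized over the restricted class of node-sweeping policies on bounded-degree trees, without a guarantee relative to other policies.

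This leaves open whether any efficiently computable policy is provably almost as good as the best one. Since the delay cannot be approximated, we hold it fixed and measure the loss in speed, as has been done in scheduling [6] and in routing with time windows [7].

Our contributions are the following. First, we show that guaranteed capture remains NP-hard on trees with an almost polynomial speed factor (Theorem 1). Second, we show that capture with probability $1/2$ requires a nearly logarithmic factor, unless NP has quasi-polynomial Las Vegas algorithms (Theorem 2). Third, as our main result, we show that a polylogarithmic factor suffices for any fixed failure probability $\varepsilon$ (Theorem 3). In time polynomial in the input size, $N$ and $1/\varepsilon$, we compute a randomized policy whose capture probability on every route is

- at least $1-\varepsilon$, on any network and at any delay up to $D^*$;
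- within $\varepsilon$ of the best worst-case probability of any randomized policy at the original speed, on any tree and at any delay.

The speed factor does not depend on the degrees or the travel times. Its exponent is large, so the result is asymptotic. To our knowledge, no polynomial-time guarantee against unrestricted policies was known for trees of unbounded degree.

The closest algorithmic work is that of Gupta, Nagarajan and Ravi [8], who identify a static hidden scenario by an adaptive tour. We use their orienteering subroutine and their idea of seeking minority answers. The new difficulty is that sensors change over time and capture requires presence at an exact instant, so a single vehicle cannot simply concatenate informative tours. We also use region growing [9], a path decomposition from [10] and multiplicative weights [11]. One step is in the spirit of the recursive greedy method [12].

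## 2 The Pursuit-Evasion Problem

We use the model of [5], with positive evader travel times. Logarithms are to base 2.

**Definition 1.** An instance consists of a directed acyclic graph with $n$ nodes and a single source $s$, a positive integer evader time $d_e(u,v)$ for each edge, and a nonnegative integer pursuer time $d_p(u,v)$ for each pair of nodes. The function $d_p$ is symmetric, obeys the triangle inequality, and is at most $d_e$ on every edge.

Nodes without outgoing edges are *goals*. A *route* is a path from $s$ to a goal, and $N$ is the number of routes. In a tree, $N\le n$. The evader chooses a route and leaves $s$ at time $0$. The sensor at a node is green until the evader arrives, and afterwards it is red and shows the arrival time.

Distance always refers to $d_p$. Nodes at distance zero from one another form a *site*, so distinct sites are at distance at least $1$. A pursuer at a site is present at all of its nodes and reads all of their sensors. The *record of a site before time $a$* is the list of its timestamps that are smaller than $a$.

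A pursuer of *speed* $\sigma$ appears at $s$ at an integer time $D\ge0$, the *delay*. It may wait at a site, or fly without interruption from $x$ to $y$ in time $d_p(x,y)/\sigma$. A *policy* chooses these actions from the readings obtained so far. A *meeting* occurs when the pursuer is at a node at the instant the evader arrives there. The policy *captures* a route if that route produces a meeting. For convenience, policies continue to run after a meeting.

The *history before $a$* consists of the pursuer's trajectory and readings during $[D,a)$. It determines the position at time $a$, and also the first site occupied at or after time $a$.

A *randomized policy* is a distribution over policies. The evader knows the distribution but not the draw. Let $D^*$ be the largest delay at which some unit-speed policy captures every route. Let $V(D)$ be the largest probability with which a randomized unit-speed policy can capture each route. Thus $V(D)=1$ for $D\le D^*$.

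**Problem 1.** Given an instance, a delay $D$ and $\varepsilon\ge0$, find a randomized policy of small speed that captures each route with probability at least $V(D)-\varepsilon$.

Node-sweeping policies, which resolve each depth of a tree before visiting the next, can need speed $\Omega(n)$ to guarantee capture at delay $D^*$. Take $r$ two-edge routes and a star metric with unit arms centered at $s$. Put the middle nodes on $r$ different arms, reached at time $1$, and all the goals on one further arm, reached at time $3$. A unit-speed pursuer with delay $2$ flies straight to the goals, whereas a sweep must first inspect $r-1$ middle nodes.

## 3 Inapproximability of the Required Speed

We begin with the case $\varepsilon=0$.

**Theorem 1.** *For every fixed $\kappa>0$, it is NP-hard to distinguish the following cases on trees of depth two:*

1. *$D^*\ge1$;*
2. *no policy of speed $2^{\log^{1-\kappa}n}$ captures every route with a positive delay.*

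In the reduction, the pursuer must make long trips to a remote sensor. Each trip is safe only if every route that would end during the trip has already been ruled out. Appendix A gives the proof.

In case 2, every randomized policy of that speed misses some route with probability at least $1/N$. Hence the speed in Problem 1 cannot be polylogarithmic in both $n$ and $1/\varepsilon$ unless P = NP. The next result, proved in Appendix B, shows that it must grow with $n$ even for constant $\varepsilon$.

**Theorem 2.** *Fix $\kappa>0$ and assume $\mathrm{NP}\not\subseteq\mathrm{ZTIME}(n^{\operatorname{polylog}n})$. No polynomial-time algorithm, given a tree instance and $D\le D^*$, always outputs an explicit randomized policy of speed $O(\log^{1-\kappa}n)$ that captures each route with probability at least $1/2$.*

## 4 Reducing the Number of Capture Opportunities

A long route offers many opportunities for capture. In this section we keep polylogarithmically many per route on average, without knowing which ones a good policy uses.

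### 4.1 Guarded Sets

**Definition 2.** A policy *guards* a node set $Y$ if, on every route that contains a node of $Y$, it has a meeting at the first such node. We write $\mathcal P(Y)$ for the set of these routes.

**Lemma 1.**

(a) *If $D\le D^*$, some unit-speed policy guards a set $Y$ that intersects every route.*

(b) *In a tree, every policy guards a set $Y$ such that $\mathcal P(Y)$ is the set of routes it captures.*

*Proof.* For (b), all routes through a node $v$ reach it at the same time and produce the same history before that time. Thus a meeting at $v$ occurs on all of them or on none. Let $Y$ consist of the nodes where it occurs.

For (a), call $v$ *deferrable* if a unit-speed pursuer that starts from a meeting at $v$ can guarantee a meeting at a later node, using only the sensors at descendants of $v$. Let $Y$ be the set of nodes that are not deferrable. It contains every goal.

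Define $\pi$ as follows. It follows a policy that guarantees capture until the first meeting. After each meeting at a deferrable node, it switches to the policy for that node. On every route, $\pi$ eventually has a meeting in $Y$.

Suppose that $\pi$ misses the first node $y\in Y$ of some route, reached at time $t$. Fix the prefix of that route up to $y$. On every route with this prefix, $\pi$ misses $y$, and so it has a meeting after $y$.

For a proper descendant $w$ of $y$, let $h(w)$ be the shortest evader time from $y$ to $w$. Let $t'$ be the first time at which $\pi$ is at some proper descendant $w$ with $t'\ge t+h(w)$. The meeting after $y$ is such a time, so $t'$ is no later than that meeting. Readings before $t'$ depend only on the prefix, so $t'$ and the site of $w$ are the same for all continuations.

Since $d_p(y,w)\le h(w)$, a pursuer starting from a meeting at $y$ can reach $w$ by time $t'$. It can then copy $\pi$, supplying the timestamps of the fixed prefix itself. Thus $y$ is deferrable, a contradiction. ∎

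### 4.2 Targets

Fix positive integer route weights $\mu(P)$ with total $U$, and a number $\eta\in(0,1)$.

**Definition 3.** A *target* is a pair $(P,v)$, where $v$ is a node of route $P$. Its site is the site of $v$, its time is the time at which $P$ reaches $v$, and its weight is $\mu(P)$. We write $m(A)$ for the total weight of a set $A$ of targets.

**Definition 4.** A *designation* in a target set $\mathcal T$ is a unit-speed policy $\pi^*$ together with at most one *designated* target in $\mathcal T$ per route, such that:

- **(B1)** If $(P,v)$ is designated, then $\pi^*$ has a meeting at $v$ on route $P$.
- **(B2)** If two routes have designated targets with times $t<a\le t'$, then the histories of $\pi^*$ before $a$ on these routes differ.

The weight of the designation is the total weight of the designated targets.

**Lemma 2.** *Let $\lambda=2\lfloor\log N\rfloor+1$ and $L=\lceil18\lambda^2\eta^{-1}\log(4\lambda U)\rceil$. In time polynomial in $N$ and the input size, one can compute a target set $\mathcal T$ with $m(\mathcal T)\le LU$ and the following property. Whenever a unit-speed policy guards a set $Y$, there is a designation in $\mathcal T$ of weight at least $\mu(\mathcal P(Y))-\eta U$.*

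*Proof.* We start with the decomposition of [10]. Let $\mathrm{in}(v)$ count the paths from $s$ to $v$, and let $\mathrm{out}(v)$ count the paths from $v$ to a goal. Call an edge *straight* if its endpoints have equal values of $\lfloor\log\mathrm{in}\rfloor$ and equal values of $\lfloor\log\mathrm{out}\rfloor$.

A node has at most one straight edge entering it and at most one leaving it. The straight edges therefore partition the nodes into paths, which we call *spines*. Both counts are monotone along a route and lie in $[1,N]$. Hence each route splits into at most $\lambda$ *segments*, each an interval of a spine. Give each segment the weight of its route, and put $\gamma=\eta/(2\lambda)$.

*Construction.* Fix a spine whose segments have total weight $w$, and number its nodes in order. Let $e_j$ and $f_j$ be the weights of the segments that begin and end at node $j$, respectively.

For each power of two $\rho$ with $1\le\rho<2w$, scan the spine while accumulating $e_j+f_j$. Whenever the sum exceeds $\gamma\rho$, mark the current node and reset the sum. Mark the last node as well. There are at most $2w/(\gamma\rho)+1\le4w/(\gamma\rho)$ marks. Every run of unmarked nodes has $\sum(e_j+f_j)\le\gamma\rho$.

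For each marked node $q$, put $(P,q)$ in $\mathcal T$ if a segment of $P$ contains $q$ and begins at a node $i$ with
$$\sum_{i\le j<q}e_j\le2\rho. \tag{1}$$
The targets created at $q$ weigh at most $e_q+2\rho$. Each $\rho$ thus contributes at most $w+8w/\gamma\le9w/\gamma$. There are at most $\log(4\lambda U)$ values of $\rho$, and the weights $w$ sum to at most $\lambda U$. Hence $m(\mathcal T)\le LU$.

*Designation.* For $y\in Y$, let $E_y$ be the sum of $e_j$ over the nodes of its spine that come after the previous node of $Y$ on that spine (if any), up to and including $y$. Then $\sum_yE_y\le\lambda U$.

If $y$ is the first node of $Y$ on a route $P$, the segment of $P$ through $y$ is counted in $E_y$. Choose the power of two $\rho$ with $E_y\le\rho<2E_y$. Let $y^*$ be the first node at or after $y$ that is marked for $\rho$.

Suppose the segment contains $y^*$. Then (1) holds for $q=y^*$, because its left side is at most $E_y+\gamma\rho$. We designate $(P,y^*)$. Otherwise the segment ends in the unmarked run from $y$ to just before $y^*$, and such segments weigh at most $\gamma\rho\le2\gamma E_y$. The total weight lost is at most $2\gamma\lambda U=\eta U$.

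Let $\pi^*$ follow the guarding policy until its first meeting at a node $y\in Y$, and then fly to $y^*$ and wait. Since $d_p\le d_e$ along the spine, (B1) holds. If a route's designated time is less than $a$, its history before $a$ shows the meeting at $y$. That meeting determines the designated time, which gives (B2). ∎

## 5 Computing a Near-Optimal Policy

The main step is the following proposition.

**Proposition 1.** *Let $m(\mathcal T)\le LU$ with $L\ge2$, and put*
$$\delta=\frac{\eta}{8L\lceil\log(LU)\rceil},\qquad Q=\lceil2\delta^{-1}\log(LU)\rceil+3.$$
*In time polynomial in $N$, $Q$ and the input size, one can compute a policy of speed $O(Q^2(Q+\log^2n))$ with the following property. For every designation in $\mathcal T$, the weight of the routes it captures is at least the weight of the designation minus $\eta U$.*

The policy divides time recursively. At the start of each interval, it reads enough sensors to predict what any relevant unit-speed policy has recently observed. That prediction locates the competing policy to within the length of the interval. The time for these readings comes from giving up a small weight of targets.

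We use two tools. The first is the algorithm for group Steiner orienteering in [8], applied with every possible root.

**Lemma 3** ([8]). *Given a metric on at most $n$ points, weighted groups of points, and a length bound $b$, one can find in polynomial time a tour of length $O(b\log^2n)$ that visits groups of weight at least one quarter of the maximum over tours of length at most $b$. A group is visited if any of its points is visited.*

The second is a form of region growing.

**Lemma 4.** *If $w_0,\dots,w_{Q+1}$ are nonnegative integers with sum at most $LU$, then some $i\in\{1,\dots,Q\}$ satisfies*
$$w_i\le\delta\min\Big\{\sum_{j<i}w_j,\ \sum_{j>i}w_j\Big\}.$$

*Proof.* Otherwise $w_1,\dots,w_Q$ are all positive. The indices at which the first sum attains the minimum form an initial run. Along this run, $\sum_{j\le i}w_j$ starts at $1$ or more and grows at each step by a factor of at least $1+\delta\ge2^\delta$. The run thus has at most $\delta^{-1}\log(LU)+1$ indices. By symmetry the same bound holds for the remaining indices, contradicting the choice of $Q$. ∎

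Suppose we are given a target set $E$, a real function on $E$, and $Q$ consecutive intervals. Lemma 4 selects one interval. It splits $E$ into parts $E^-,E^0,E^+$ with values below, in and above that interval, such that
$$m(E^0)\le\delta\min\{m(E^-),m(E^+)\}. \tag{2}$$
To *cut* $E$ means to make this split and *discard* $E^0$.

### 5.1 Stages

First delete every target that a unit-speed pursuer starting at $s$ at time $D$ cannot reach in time. No such target is designated. If no target remains, there is nothing to prove.

**Definition 5.** A *stage* is a tuple $(a,b,z,A)$, where $z$ is a site and $A$ is a nonempty target set. Its length is $\ell=b-a$. We require:

- **(S1)** The targets of $A$ have times in $[a,b)$ and sites within distance $8Q\ell$ of $z$.
- **(S2)** If $a>D$, their times are at least $a+\ell/(3Q)$.

A stage is *initial* if $a=D$, and *terminal* if $2Q\ell<1$. Put $a^\circ=a$ for an initial stage, and $a^\circ=a+\ell/(9Q)$ otherwise.

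The root stage is $(D,T+1,s,\mathcal T)$, where $T$ is the largest target time. Each stage is processed in three steps.

**Step 1: the survey.** Let $X$ be the set of sites within distance $16Q\ell$ of $z$. We partition $A$ into *cells*, starting from the set $B=A$.

At each site of $X$, consider the records before $a$ produced by the routes of the targets in $B$. Call the record with the largest total target weight *usual* for $B$, breaking ties in a fixed way. A walk *exposes* a target if it visits a site where that target's record is unusual.

Apply Lemma 3 on $X$ with length bound $8\ell$, using one group per target. This gives a tour of length $O(\ell\log^2n)$. It exposes at least a quarter of the weight that any walk in $X$ of length $4\ell$ exposes. If the weight it exposes is at most
$$\delta\min\{m(B),\ m(A)-m(B)\}, \tag{3}$$
declare $B$ a cell. Otherwise *accept* the tour, partition $B$ by the records along it, and recurse on each part. Targets in $A$ that belong to the same route end in the same cell.

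**Step 2: clusters.** In each cell, take the site of any target as a *center*. Cut the cell by distance from the center, using the intervals $(2\ell(i-1),2\ell i]$ for $1\le i\le Q$. The near part is a *cluster*. Repeat on the far part until it is empty.

Each cluster lies within distance $2Q\ell$ of its center. Different clusters of a cell are more than $2\ell$ apart.

An initial stage skips Steps 1 and 2. Its set $A$ is its only cell and its only cluster, with center $s$. By the deletion above, all of $A$ lies within distance $\ell$ of $s$. In a terminal stage, initial or not, each cluster lies entirely at its center.

**Step 3: children.** If the stage is not terminal, cut each cluster $C$ by time. Use the $Q$ equal half-open intervals that partition $[a+\ell/3,\,a+2\ell/3)$. Let $c$ be the left endpoint of the selected interval, and let $C_1,C_2$ be the earlier and later parts. If $z'$ is the center of $C$, its *children* are
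$$S_1=(a^\circ,c,z',C_1),\qquad S_2=(c,b,z',C_2).$$
Empty children are omitted.

**Lemma 5.** *The children are stages, with lengths between $\ell/4$ and $2\ell/3$. Each branch of a survey accepts fewer than $Q$ tours. The whole construction takes polynomial time.*

*Proof.* The length bounds follow from the position of $c$ and from $Q\ge3$. For a child of length $\ell'$ we have $2Q\ell\le8Q\ell'$, which gives (S1). The discarded interval gives (S2) for $S_2$. If $S_1$ is not initial, its target times are at least
$$a+\frac{\ell}{3Q}=a^\circ+\frac{2\ell}{9Q}\ge a^\circ+\frac{\ell'}{3Q}.$$

Consider an accepted tour for $B$. A resulting part either excludes all exposed targets or has a common unusual record at some site. In the second case it weighs at most $m(B)/2$. Since $\delta<1/2$, in both cases the weight removed from $B$ exceeds (3). The weights removed by $Q$ successive tours would therefore contradict Lemma 4.

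Each accepted tour splits its set into at least two nonempty parts, so a survey has fewer than $|A|$ accepted tours in all. The recursion on stages has depth $O(\log(Q(T+2)))$. Stages at equal depth have disjoint target sets, and $|\mathcal T|\le nN$. ∎

### 5.2 Selecting the Clusters

The pursuer can attend to only one cluster in each cell. The following procedure selects it. Its argument $R$ is the set of routes for which credit is still available, which prevents a route from being counted twice.

**Procedure $\mathrm{Plan}(S,R)$.**

1. For each cluster $C$ of $S$, compute a route set $H(C)$.
   - If $S$ is terminal, $H(C)$ consists of the routes in $R$ with a target in $C$.
   - Otherwise compute $H_2=\mathrm{Plan}(S_2,R)$, then $H_1=\mathrm{Plan}(S_1,R\setminus H_2)$, and put $H(C)=H_1\cup H_2$. An omitted child returns the empty set.
2. In each cell $B$, select a cluster maximizing $\mu(H(C))$, and put $H(B)=H(C)$.
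3. Return the union of the sets $H(B)$.

We call the procedure on the root, with $R$ the set of all routes. Each stage is processed once. The set $H(B)$ contains only routes in $R$ with a target in $B$, so these sets are disjoint for different cells of a stage.

The pursuer *executes* a stage during $[a,b)$ as follows. It flies the survey tours, following the branch indicated by the records before $a$. If the records match no branch, it returns to $z$ and waits. Otherwise it arrives at a cell and flies to the center of the selected cluster by time $a^\circ$. In a terminal stage it waits there. In any other stage it executes $S_1$ and then $S_2$, waiting in place of an omitted child.

**Lemma 6.** *The root can be executed at speed $O(Q^2(Q+\log^2n))$, and this captures every route returned by $\mathrm{Plan}$.*

*Proof.* By induction, the execution of a stage ends at $z$ or at the site of a target in $A$. Each child therefore begins with the pursuer within distance $2Q\ell\le8Q\ell'$ of $z'$.

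An initial stage requires no movement before its children. In any other stage, the pursuer flies fewer than $Q$ tours and at most $Q$ connecting flights, each connection of length at most $32Q\ell$. It has time $\ell/(9Q)$ to do so. This gives the speed bound.

If the true route has a target in $A$, the survey leads to that target's cell. The capture claim now follows by induction. In a terminal stage, (S2) ensures that the pursuer is at the center in time; if the stage is also initial, it is there from time $D$. ∎

### 5.3 Comparison with an Arbitrary Designation

Fix a designation with policy $\pi^*$. We use the following observation. If a set of routes has a common $\pi^*$-history before $a$, then the first site occupied at or after $a$ is common to them. Hence:

> $(*)$ All sites that $\pi^*$ occupies during $[a,a+\ell)$ on these routes are within distance $2\ell$ of one another.

For each cell $B$ we define a subset $K(B)$ whose routes have a common history before the start of $B$'s stage. In an initial stage, $K(B)=B$.

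Now let $(a',b',z',A')$ be a noninitial stage of length $\ell'$. Suppose it is a child of a cluster in a cell $B$, whose stage has start $a$ and length $\ell$. Put $G=K(B)\cap A'$. If $G$ contains no designated target, put $K(B')=\varnothing$ for every cell $B'$ of the child.

Otherwise, (B1) and $(*)$ show that on the routes of $G$, the sites occupied during $[a,a')$ are within distance $(2Q+2)\ell\le16Q\ell'$ of $z'$. They therefore belong to the child's set $X$. Call a target in $G\cap B'$ *surprising* if, on its route, $\pi^*$ visits during $[a,a')$ a site whose record before $a'$ is unusual for $B'$. Let $K(B')$ consist of the other targets in $G\cap B'$.

**Lemma 7.** *The routes of $K(B')$ have a common history before $a'$. The surprising targets in $B'$ weigh at most $4\delta\min\{m(B'),\,m(A')-m(B')\}$.*

*Proof.* For $\tau\in G\cap B'$, let $\theta(\tau)$ be the first time in $[a,a')$ at which $\pi^*$ visits a site with an unusual record on the route of $\tau$. Put $\theta(\tau)=a'$ if there is none.

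A reading taken before $a'$ is determined by the site's record before $a'$. Thus any two of these routes give the same readings before the smaller of their $\theta$-values. They give the same positions up to and including that time. This proves the first claim.

Now choose $\tau$ maximizing $\theta$. On its route, the walk of $\pi^*$ during $[a,a')$ exposes every surprising target. The walk lies in $X$ and has length at most $\ell\le4\ell'$. The stopping rule (3) gives the second claim. ∎

Call a route *bad* if any of its targets is discarded or surprising anywhere in the construction. Call it *good* otherwise.

**Lemma 8.** *The bad routes have total weight at most $\eta U$.*

*Proof.* Each survey and each cut partitions a target set. Call a part *light* if it has at most half the weight of that set.

By (2), a cut discards at most $\delta$ times the weight of its light parts. For a survey, the sum of $\min\{m(B'),m(A')-m(B')\}$ over its cells is at most twice the weight of the light cells. By Lemma 7, its surprising targets weigh at most $8\delta$ times that weight.

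The sets containing a fixed target are nested and have weights in $[1,LU]$. The target thus lies in a light part at most $\log(LU)$ times. The total weight of discarded and surprising targets is at most $8\delta LU\log(LU)\le\eta U$. ∎

For a target set $E$, let $\mathcal O(E)$ be the set of good routes whose designated target lies in $E$.

**Lemma 9.** *If $B$ is a cell with $\mathcal O(B)\ne\varnothing$, then every target in $B$ that belongs to a good route lies in $K(B)$.*

*Proof.* We use induction from the root. The claim is immediate in initial stages. Otherwise the parent cell also satisfies the hypothesis, so $G$ contains all targets of good routes in the current stage, including a designated one. None of these targets is surprising. ∎

**Lemma 10.** *In every call $\mathrm{Plan}(S,R)$, every cell $B$ satisfies $\mu(H(B))\ge\mu(R\cap\mathcal O(B))$.*

*Proof.* We use induction from the terminal stages, and may assume $\mathcal O(B)\ne\varnothing$. By Lemma 9, (B1) and $(*)$, the designated targets of the routes in $\mathcal O(B)$ are within distance $2\ell$ of one another. None is discarded, so they lie in a single cluster $C$. It suffices to bound $\mu(H(C))$. The terminal case is immediate.

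Otherwise $\mathcal O(B)$ is the disjoint union of $\mathcal O(C_1)$ and $\mathcal O(C_2)$. Consider a cell $B'$ of $S_2$ with $\mathcal O(B')\ne\varnothing$. By Lemma 9, all good routes with a target in $B'$ have the same history before $c$. One of them has designated time at least $c$. By (B2), none has designated time less than $c$. Thus $H(B')$ is disjoint from $\mathcal O(C_1)$.

Summing the induction hypothesis over these cells gives
$$\mu\big(H_2\setminus\mathcal O(C_1)\big)\ge\mu\big(R\cap\mathcal O(C_2)\big).$$
The induction hypothesis for $S_1$ gives
$$\mu(H_1)\ge\mu\big(R\cap\mathcal O(C_1)\big)-\mu\big(H_2\cap\mathcal O(C_1)\big).$$
Since $H_1$ and $H_2$ are disjoint, adding these inequalities yields $\mu(H(C))\ge\mu(R\cap\mathcal O(B))$. ∎

*Proof of Proposition 1.* Apply Lemma 10 at the root. By Lemma 8, the returned routes weigh at least the weight of the designation minus $\eta U$. Lemmas 5 and 6 give the running time, the speed and the capture of these routes. The construction does not depend on the designation. ∎

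### 5.4 Summary: An Algorithm for All Routes

To pass from weighted routes to a guarantee on each route, we use multiplicative weights [11].

**Algorithm 1.** *Input:* an instance, a delay $D$, and a rational $\varepsilon\in(0,1)$.

1. Put $\eta=\varepsilon/10$, $\beta=\varepsilon/4$ and $J=\lceil16\varepsilon^{-2}\log(2N)\rceil$.
2. For $j=1,\dots,J$:
   - Let $p_j$ be the distribution on routes proportional to $(1-\beta)^{c_j(P)}$, where $c_j(P)$ counts the policies among $\pi_1,\dots,\pi_{j-1}$ that capture $P$.
   - Put $\mu(P)=\lfloor Np_j(P)/\eta\rfloor+1$.
   - Compute $\mathcal T$ by Lemma 2, and then $\pi_j$ by Proposition 1.
3. Return the uniform distribution on $\pi_1,\dots,\pi_J$.

**Theorem 3.** *Algorithm 1 runs in time polynomial in the input size, $N$ and $1/\varepsilon$. It returns a randomized policy with delay $D$ and speed*
$$O\big(\varepsilon^{-6}\log^{15}(2nN/\varepsilon)\big)$$
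*whose capture probability on every route is at least*

(a) *$1-\varepsilon$, if $D\le D^*$;*

(b) *$V(D)-\varepsilon$, if the network is a tree.*

*Proof.* Put $\Lambda=\log(2nN/\varepsilon)$. In every round $U\le(1+\eta)N/\eta$. Hence $L=O(\Lambda^3/\varepsilon)$ and $Q=O(\Lambda^5/\varepsilon^2)$, which gives the speed and the running time.

Let $v=1$ in case (a) and $v=V(D)$ in case (b). For every $j$, some unit-speed policy guards a set $Y$ with $p_j(\mathcal P(Y))\ge v$. In case (a) this is Lemma 1(a). In case (b), averaging over an optimal randomized policy gives a deterministic policy with $p_j$-capture probability at least $v$, and Lemma 1(b) applies.

By Lemma 2 and Proposition 1, the set $H$ of routes captured by $\pi_j$ has $\mu(H)\ge vN/\eta-2\eta U$. Therefore
$$p_j(H)\ge\frac{\eta}{N}\big(\mu(H)-N\big)\ge v-5\eta=v-\frac{\varepsilon}{2}. \tag{4}$$

Round $j$ multiplies the sum of the unnormalized route weights by $1-\beta p_j(H)$. If $c(P)$ of the $J$ policies capture $P$, then
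$$(1-\beta)^{c(P)}\le N\exp\big(-\beta J(v-\varepsilon/2)\big).$$
Using $-\ln(1-\beta)\le\beta/(1-\beta)$, we obtain
$$\frac{c(P)}{J}\ge(1-\beta)\Big(v-\frac{\varepsilon}{2}-\frac{\ln N}{\beta J}\Big)\ge v-\varepsilon.\qquad∎$$

Inequality (4) holds for any rational distribution on routes. So on trees, a single round gives a deterministic policy within $\varepsilon/2$ of the best unit-speed capture probability against any known prior. The value $D^*$ need not be known either.

**Corollary 1.** *On any network, in time polynomial in the input size, $N$ and $1/\varepsilon$, one can compute a delay $\widehat D\ge D^*$ and a randomized policy with that delay which has the speed in Theorem 3 and captures each route with probability at least $1-\varepsilon$.*

*Proof.* For a given $D$, run Algorithm 1 and test its output by simulating it on every route. The test succeeds for all $D\le D^*$. It fails once $D$ exceeds the duration of every route. Binary search finds $\widehat D$ such that $\widehat D$ succeeds and $\widehat D+1$ fails. Hence $\widehat D\ge D^*$. ∎

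## 6 Conclusions and Future Work

We have shown that certain capture and highly probable capture differ sharply in their computational cost. On trees, matching the optimal delay with certainty requires an almost polynomial speed factor unless P = NP. Matching it with any fixed probability below one requires only a polylogarithmic factor. The positive result holds on every acyclic network, in time polynomial in the number of routes.

Several questions remain. We have not optimized the exponent in Theorem 3, and it is far from the lower bound in Theorem 2. We do not know whether part (b) holds on all acyclic networks, or whether the dependence on $N$, which can be exponential in $n$, can be avoided. It would also be useful to match an optimal team of pursuers without increasing its size.

## Appendix A: Proof of Theorem 1

We use the following result of Dinur and Safra [13]. Fix $\kappa'>0$. The input is an integer $k\ge1$ and a monotone formula
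$$F=\bigwedge_i\bigvee_j\bigwedge_{z\in C_{ij}}z.$$
Put $g=\lceil2^{\log^{1-\kappa'}|F|}\rceil$. It is NP-hard to distinguish whether $F$ can be satisfied with at most $k$ true variables, or every satisfying assignment has more than $gk$.

**Construction.** Let $W$ be $2g$ times the number of conjunctions $C_{ij}$. The sites form a star whose center, the *base*, contains $s$. There is a *remote* site at distance $g$ from the base. Each variable has its own site at distance $W$ from the base.

Divide the time interval $[(2k+1)W,(2k+2)W]$ into closed *slots* of length $2g$, one for each conjunction. The slots of clause $i$ are consecutive and form *period $i$*. Each route has its own middle node and its own goal, as follows.

- For each slot $(i,j)$, each $z\in C_{ij}$ and each integer $u$ in the interior of the slot, one route reaches its middle node at the site of $z$ at time $W$. It reaches its goal at the base at time $u$.
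- For each clause $i$, one route has both nodes at the remote site. It reaches them at the start and the end of period $i$.

These times satisfy $d_p\le d_e$ on every edge, and $n=|F|^{O(1)}$.

**A small assignment gives capture.** Let the pursuer enter at time $1$ with unit speed. Starting at time $W$, it visits the sites of the true variables and returns to the base by time $(2k+1)W$. If it has found a red middle node, it stays at the base and captures the evader.

Otherwise it stays at the base except during one slot of each period, chosen so that the slot's conjunction is true. All routes that end at the base in the interior of that slot have been ruled out. During the slot it flies to the remote site. It waits there if that period's middle node is red, and returns otherwise. Every route is captured.

**Capture gives a small assignment.** Suppose a policy of speed $g/4$ with positive delay captures every route. Let $\Gamma$ be its trajectory when every sensor other than $s$ stays green. On any route, the pursuer follows $\Gamma$ until it sees a red sensor other than $s$. So for each route, $\Gamma$ is either at the middle node at some time between the route's two arrival times, or at the goal at the instant of arrival.

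Let $Z$ be the set of variables whose sites $\Gamma$ visits by time $(2k+2)W$. Each new site requires a flight of length at least $W$, so
$$|Z|\le(g/4)(2k+2)\le gk.$$

For each clause $i$, the remote route forces $\Gamma$ to be at the remote site at some time $t$ in a slot $(i,j)$. Then $\Gamma$ is away from the base throughout $(t-4,t+4)$. This interval contains an integer $u$ in the interior of the slot. For every $z\in C_{ij}$, the route indexed by $z$ and $u$ therefore forces $z\in Z$. Thus $Z$ satisfies $F$.

Finally, take $\kappa'=\kappa/2$. Then $g/4\ge2^{\log^{1-\kappa}n}$ for all sufficiently large formulas. ∎

## Appendix B: Proof of Theorem 2

In the rooted group Steiner problem, we seek a shortest tree that connects a root to at least one point of each given group. Halperin and Krauthgamer [14] proved that, for every fixed $\kappa>0$, this problem has no polynomial-time $O(\log^{2-\kappa}I)$-approximation unless $\mathrm{NP}\subseteq\mathrm{ZTIME}(n^{\operatorname{polylog}n})$. Here $I$ is the input size. Replacing trees by tours changes the optimum by a factor of at most two.

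Take such an instance with integer distances and $k$ groups. Let $b$ be a positive integer at least the optimal tour length, and delete the points farther than $b$ from the root. Place $s$ at the root.

For each group, create a route from $s$ through one new node at each point of the group. The route ends at its own goal site, attached to the root at distance $b$. Every edge other than the last takes the evader time $2b$. Choose $D$ larger than all the arrival times at nodes other than goals. Choose the last edges so that every goal is reached at time $D+2b$. Then $d_p\le d_e$ on every edge.

An optimal group tour identifies the route and leaves time to fly to its goal. Hence $D\le D^*$.

Suppose an algorithm returns a randomized policy of speed $\sigma$ that captures each route with probability at least $1/2$. Some policy in its support captures at least $k/2$ routes. Consider that policy's trajectory when all sensors other than $s$ stay green. Up to time $D+2b$ it has length at most $2\sigma b$. It visits the group of every captured route, except possibly one route at whose goal it ends. For $k\ge4$, it therefore visits at least $k/4$ groups.

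Repeat on the unvisited groups until at most three remain, and connect those directly. This gives a solution of length $O(\sigma b\log k)$. Trying powers of two for $b$ and keeping the best solution gives an $O(\sigma\log k)$-approximation. For $\sigma=O(\log^{1-\kappa}n)$, this contradicts [14]. ∎
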